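\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\magn}{\operatorname{mag}}
\newcommand{\AS}{\operatorname{AS}}
\newcommand{\NS}{\operatorname{NS}}
\newcommand{\rd}{\operatorname{rd}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{The Price of Glitch-Freeness in Decision Tree Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A classifier has a \emph{glitch} if its prediction flips and then flips back as
one feature increases. The magnitude of the glitch is the reciprocal of its
width. Chandra et al.\ showed how to detect glitches in tree ensembles, and asked
what causes them and how to build models without them. We show that the ensemble
representation itself can force glitches, even with unlimited noiseless data.
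For uniform inputs with a large number $m$ of features, we give a glitch-free,
non-monotone target that $2m$ stumps predict with $99\%$ accuracy. Yet every
ensemble with $51\%$ accuracy and glitch magnitudes at most $\alpha\in[1,m]$
needs depth $\Omega(\sqrt{m/\alpha})$ and $\exp(\Omega(\sqrt{m/\alpha}))$ leaves.
The depth bound is tight, and the size bound is tight up to a factor $\log m$ in
the exponent. We also prove a structure theorem. On uniform inputs, every
$s$-leaf ensemble with glitch magnitudes at most $\alpha$ agrees, up to any fixed
error, with an ensemble on a fixed grid of $\alpha\cdot\mathrm{polylog}(sm)$ bins
per feature. Finally, we build glitch-free classifiers that are not ensembles.
Adding a sawtooth to the score removes all glitches, and changes few predictions
if no single feature can lower the score by much relative to the margin. For
monotone targets and uniform inputs we remove this condition, at the cost of
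quasi-polynomial evaluation time and error $9\delta+o(1)$ in place of $\delta$.
\end{abstract}

\section{Introduction}

Tree ensembles make decisions in lending, medicine and law, and are audited for
properties such as robustness and monotonicity. Chandra et al.~\cite{glitch}
recently added \emph{glitches} to this list. A glitch consists of three inputs
that differ in one feature, where the two outer inputs get one prediction and the
middle input gets the other. They proved that detecting glitches is NP-complete,
and found glitches in many trained models. Their paper leaves open how to build
glitch-free models. It also conjectures that most glitches stem from a shortage
of training data in parts of the input space.

One remedy is obvious. If every feature is rounded to $\alpha$ equal bins, no
glitch is narrower than $1/\alpha$. But rounding discards information, and one
would hope that better data or a better training algorithm could do much more.
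In this paper we show that, for small ensembles on evenly spread data, they
cannot. We also show that a small addition to the model can.

Throughout, glitches refer to the predicted label, and inputs are uniform on
$[0,1)^m$ unless stated otherwise. We make three contributions.

\textit{First}, we determine the price of avoiding glitches on an explicit task
(Thm.~\ref{thm:price}). For every fixed small $\eps$ and all large $m$, there is
a glitch-free target that $2m$ stumps predict with error $\eps$. For
$1\le\alpha\le m$, the least depth of an ensemble with accuracy $1/2+3\eps$ and
glitch magnitudes at most $\alpha$ is $\Theta(\sqrt{m/\alpha})$. The logarithm of
the least size has the same order, up to a factor $\log m$. In particular,
glitch-free ensembles need $\exp(\Omega(\sqrt m))$ leaves. Every polynomial-size
ensemble with this accuracy has glitches of magnitude $\Omega(m/\log^2m)$ on a
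constant fraction of all axis-parallel lines. No glitch-free target can force
magnitudes beyond $O(m)$ if a constant extra error is allowed
(Prop.~\ref{prop:round}).

\textit{Second}, we show that the obstruction is general
(Thm.~\ref{thm:structure}). In any ensemble with $s$ leaves and glitch magnitudes
at most $\alpha$, the thresholds can be moved onto a fixed grid with
$\alpha\cdot\mathrm{poly}(\log(sm),1/\eps)$ bins per feature, changing only an
$\eps$ fraction of the predictions. So no method for building such ensembles can
beat rounding by more than a polylogarithmic factor in the number of bins.

\textit{Third}, we build glitch-free classifiers by post-processing.
\emph{Dithering} (Thm.~\ref{thm:dither}) turns any ensemble into a glitch-free
classifier, using one extra sum of stumps and one modular reduction. Suppose that
the worst-case falls of the score along each feature add up to at most $v$. Then
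a prediction with margin at least $\gamma\ge v$ changes with probability at most
$v/(2\gamma)$, whatever the dimension and the data distribution. If instead the
ensemble has error $\delta$ on some monotone target, we obtain a glitch-free
classifier with expected error $9\delta+2\eps$ and evaluation time
$\exp(\mathrm{poly}(\log(sm),1/\eps))$ (Thm.~\ref{thm:monotone}).

\subsection*{Related Work}

The closest work is~\cite{glitch}, whose definition we use. It concerns the
verification of a given model. We know of no earlier lower bound on the size of
accurate glitch-free models.

Other desirable properties are known to have a price. Monotone targets can be
harder to approximate by monotone DNFs~\cite{bhst} or positive-weight
networks~\cite{mr} than by unrestricted ones. Those results restrict the syntax
of the model, whereas we restrict only its predictions. Robustness can require
more complex classifiers on specially designed distributions~\cite{nakkiran}. Our
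separation holds for the uniform distribution, which leaves no region short of
data.

Post-processing has been studied for monotonicity~\cite{glt,lrv} and for the
Lipschitz property~\cite{llrv}. The monotonicity corrector of~\cite{lrv} takes
time $2^{\tilde O(\sqrt m)}$ for arbitrary functions on the Boolean cube. Our
Thm.~\ref{thm:monotone} starts from an ensemble and guarantees the weaker
property of glitch-freeness. It borrows the scheme of discarding violations and
then extending from~\cite{llrv}, and local vertex cover computation
from~\cite{kmw,pr}. Adding an auxiliary signal before quantizing is classical in
signal processing~\cite{roberts}. Its use against glitches appears to be new.

Our main external tool is the asymptotic Gotsman--Linial conjecture~\cite{gl}.
After progress by Kane~\cite{kane}, it was proved in a recent preprint of
OpenAI~\cite{openai}, which comes with a Lean formalization.
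Thms.~\ref{thm:price}(b), \ref{thm:structure} and~\ref{thm:monotone} rely on it.
We also use the blocking argument of Peres~\cite{peres,drst}, and standard random
restrictions and orthogonal decompositions~\cite{odonnell}.

\section{A Motivating Example}\label{sec:example}

Let $I$ be an interval of length $K/m$ in the middle of $[0,1)$, where $K$ is a
large constant. Let $N(x)$ count the features of $x$ that lie in $I$, and accept
$x$ if $N(x)\ge K$. This classifier is an ensemble of $2m$ stumps. It has a
glitch whenever exactly $K-1$ features lie in $I$ and another one passes through
$I$.

\smallskip\noindent\textbf{Removing the glitches.}
The score falls by one when a feature leaves $I$ to the right. Adding the number
of features to the right of $I$ cancels this fall, but drowns the signal: the new
term fluctuates by about $\sqrt m$, and $N$ only by $\sqrt K$. So we add it
\emph{modulo} a period much smaller than $\sqrt K$. The score now falls only
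where the added term wraps around, and near those places we fix the prediction
outright. The result is glitch-free and rarely differs from the original.

\smallskip\noindent\textbf{Why a small ensemble cannot do this.}
A small ensemble can react strongly when a random feature moves into a
\emph{rare} set such as $I$. We will see that it can hardly react when a random
feature moves into a \emph{common} set, such as the wide interval on either side
of $I$. If it is glitch-free and reacts on neither side, it cannot react inside
$I$ either. It is therefore almost blind to $N$.

\section{Formalizing and Removing Glitches}\label{sec:formal}

A \emph{classifier} is a Borel function $g\colon[0,1)^m\to\{0,1\}$, with
$m\ge2$. Its \emph{error} on a target $h$ is $\Pr[g(x)\ne h(x)]$. We write
$x^{i\gets t}$ for $x$ with feature $i$ set to $t$. A \emph{line} is a set
$\{x^{i\gets t}:t\in[0,1)\}$. A random line has uniform $i$ and $x$.

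\begin{definition}[Glitch, after \cite{glitch}]
A glitch of $g$ is a triple of points on a line, with coordinates $t^-<t<t^+$,
such that $g(x^{i\gets t^-})=g(x^{i\gets t^+})\ne g(x^{i\gets t})$. Its
\emph{magnitude} is $1/(t^+-t^-)$. We write $\magn(g)$ for the supremum of these
magnitudes, and $\magn(g)=0$ if $g$ is \emph{glitch-free}.
\end{definition}

This is the definition of~\cite{glitch} for Boolean outputs. A classifier is
glitch-free iff $\magn(g)\le1$, and also iff it is monotone on every line, in a
direction that may depend on the line. We reserve the term \emph{monotone
classifier} for one that is nondecreasing on every line.

An \emph{ensemble} is a finite set of binary trees with predicates $x_i<\eta$ and
arbitrary real leaf values. Its \emph{score} $F$ is the sum of the tree outputs,
and its classifier is $\one[F\ge0]$. Its \emph{size} $s$ is the total number of
leaves, and $d\ge1$ is the largest depth of a tree.

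\smallskip\noindent\textbf{Rounding.}
A \emph{grid} divides each feature into finitely many intervals $[a,a')$, called
\emph{bins}. Products of bins are \emph{boxes}. We write $\tilde x$ for a uniform
point in the box of $x$. The \emph{random rounding} $\rd$ chooses, independently
for each feature and bin, a uniform representative in that bin, and replaces each
coordinate by its representative. For fixed $x$, the point $\rd(x)$ is
distributed as $\tilde x$. Since $\rd$ is nondecreasing in each coordinate,
composing an ensemble with $\rd$ just moves its thresholds to grid points.

\begin{proposition}\label{prop:round}
Let $\alpha$ be a positive integer. An ensemble whose thresholds are multiples of
$1/\alpha$ has glitch magnitudes at most $\alpha$. If an ensemble has error
$\delta$ on a glitch-free target $h$, its thresholds can be moved to such
multiples so that the error is at most $\delta+m/\alpha$.
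\end{proposition}

\begin{proof}
Use $\alpha$ equal bins. The three points of a glitch lie in different bins,
which gives the first claim. On each line, $h$ is non-constant on at most one
bin. Changing $x$ into $\tilde x$ one coordinate at a time gives
$\Pr[h(x)\ne h(\tilde x)]\le m/\alpha$. Since $\tilde x$ is uniform, the
ensemble's classifier $g$ satisfies $\Pr[g(\rd(x))\ne h(x)]\le\delta+m/\alpha$.
Fix a rounding that attains this bound. \qed
\end{proof}

\noindent\textbf{Dithering.}
Let $F\colon[0,1)^m\to\mathbb R$ be constant on the boxes of some grid. For each
feature $i$ and interior grid point $\eta$, let $a_{i,\eta}\ge0$ bound the amount
by which $F$ can fall when $x_i$ crosses $\eta$ upwards. Put
\[
\theta(x)=\sum_{i,\eta}a_{i,\eta}\one[x_i\ge\eta],
\qquad\text{and let}\quad v\ge\max_i\sum_\eta a_{i,\eta}.
\]
For an ensemble, one pass over the trees gives valid bounds. At each node
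labelled $x_i<\eta$, subtract the smallest leaf below the false child from the
largest leaf below the true child, and add the positive part to $a_{i,\eta}$.

For $\gamma>0$ with $\gamma\ge v$, and a shift $u\in[0,2\gamma)$, let
$r(x)=(\theta(x)+u)\bmod2\gamma$ and define
\[
g_u(x)=\begin{cases}
0&\text{if }r(x)<v,\\
1&\text{if }r(x)\ge2\gamma-v,\\
\one[F(x)+r(x)\ge\gamma]&\text{otherwise.}
\end{cases}
\]

\begin{theorem}[Dithering]\label{thm:dither}
Every $g_u$ is glitch-free. For every $x$ and uniform $u$,
\[
\Pr_u\big[g_u(x)\ne\one[F(x)\ge0]\big]\le\frac{\max\{v,\ \gamma-|F(x)|\}}{2\gamma}.
\]
This is at most $v/(2\gamma)$ if $|F(x)|\ge\gamma$, and always at most $1/2$.
\end{theorem}

\begin{proof}
Along a line, $\theta$ and $F+\theta$ are nondecreasing, and $\theta$ grows by at
most $v<2\gamma$. So $\lfloor(\theta+u)/(2\gamma)\rfloor$ is either constant on
the line or increases once, by one.

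If it is constant, then $r$ and $F+r$ are nondecreasing. So is $g_u$, which is
the indicator of ``$r\ge2\gamma-v$, or both $r\ge v$ and $F+r\ge\gamma$.''

If it increases to the value $j$, then $\theta+u\in[2\gamma j-v,2\gamma j)$ at
all points before the increase, and $\theta+u\in[2\gamma j,2\gamma j+v)$ at all
points after it. Thus $g_u$ is $1$ before and $0$ after. In both cases the line
has no glitch.

For fixed $x$, the value $r(x)$ is uniform on $[0,2\gamma)$. If $F(x)\ge0$, a
disagreement requires $r(x)<\max\{v,\gamma-F(x)\}$. If $F(x)<0$, it requires
$r(x)\ge2\gamma-\max\{v,\gamma-|F(x)|\}$. \qed
\end{proof}

\section{Avoiding Glitches in Decision Tree Ensemble Models}

\subsection{Problem Statement and Sensitivity Bounds}

Dithering leaves the class of small ensembles, and it is accurate only when $v$
is small. This raises three questions.

\begin{problem}\label{prob:price}
If a small ensemble fits a glitch-free target, how large might an accurate
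ensemble with glitch magnitudes at most $\alpha$ have to be?
\end{problem}

\begin{problem}\label{prob:structure}
What can small ensembles with glitch magnitudes at most $\alpha$ compute?
\end{problem}

\begin{problem}\label{prob:build}
Can glitches be removed efficiently without a bound on $v$?
\end{problem}

Our answers use the following result. For $G\colon\{0,1\}^n\to\{0,1\}$, the
\emph{average sensitivity} is $\AS(G)=\sum_{j=1}^n\Pr_u[G(u)\ne G(u\oplus e_j)]$,
with $u$ uniform.

\begin{proposition}[OpenAI \cite{openai}]\label{prop:gl}
If $P$ is a real polynomial of degree at most $D$ on $\{0,1\}^n$, then
$\AS(\one[P\ge0])\le8D\sqrt n$.
\end{proposition}

From now on, $g$ denotes the classifier of an ensemble of size $s$ and depth $d$,
and
\[
L=\min\{8d,\ 64(1+\ln s)\}\ \ge 8 .
\]

\begin{lemma}\label{lem:cube}
Fix points $x,y$ and disjoint, possibly empty, blocks of features
$S_1,\dots,S_n$. For $u\in\{0,1\}^n$, let $z(u)$ agree with $y$ on the blocks
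with $u_j=1$ and with $x$ elsewhere. Then $G(u)=g(z(u))$ satisfies
$\AS(G)\le L\sqrt n$.
\end{lemma}

\begin{proof}
The inputs that reach a leaf form a product set constraining at most $d$
features. As a function of $u$, its indicator is either zero or a conjunction of
at most $d$ literals. So Prop.~\ref{prop:gl} gives $\AS(G)\le8d\sqrt n$.

Now leave each $u_j$ free with probability $1/2$, and otherwise fix it to a
uniform bit. The restricted function has expected average sensitivity $\AS(G)/2$.
A conjunction of at least $t$ literals stays nonzero with probability at most
$(3/4)^t$. Hence the degree $D$ of the restricted score satisfies
\[
\E D\le\sum_{t\ge1}\min\{1,s(3/4)^t\}\le\lceil\log_{4/3}s\rceil+3\le4(1+\ln s).
\]
Prop.~\ref{prop:gl} now gives $\AS(G)/2\le32(1+\ln s)\sqrt n$. \qed
\end{proof}

For a classifier $h$ and an integer $k\ge2$, let $\NS_k(h)=\Pr[h(x)\ne h(x')]$,
where $x'$ resamples each coordinate of $x$ independently with probability $1/k$.

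\begin{lemma}\label{lem:sens}
\textup{(a)} $\NS_k(g)\le L/\sqrt k$.

\noindent\textup{(b)} Let $S$ be a set of $n$ features. Let the coordinates
$x_i$, $i\in S$, be independent with a common law $\nu$, and independent of the
remaining coordinates, whose law is arbitrary. Let $\nu(Y)>0$, and draw $t$
independently from $\nu$ conditioned on $Y$. Then
\[
\sum_{i\in S}\Pr[g(x)\ne g(x^{i\gets t})]\le L\sqrt{2n/\nu(Y)} .
\]
\end{lemma}

\begin{proof}
(a) In Lemma~\ref{lem:cube}, take $x,y$ independent and uniform, and put each
feature into one of $k$ blocks independently and uniformly. For uniform $u$ and
$j$, the pair $(z(u),z(u\oplus e_j))$ has the law of $(x,x')$. So
$\NS_k(g)=\E\AS(G)/k\le L/\sqrt k$.

(b) Draw $y_i\sim\nu$ independently for $i\in S$. Call $i$ \emph{active} if
$x_i\in Y$ or $y_i\in Y$, and take the active features as singleton blocks in
Lemma~\ref{lem:cube}. Activity is symmetric in $x_i$ and $y_i$. So exchanging
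$x_i$ and $y_i$ on a uniformly random subset of the active features preserves the
joint law. With Jensen's inequality, this gives
\[
\E\sum_{i\text{ active}}\one[g(x)\ne g(x^{i\gets y_i})]
=\E\AS(G)\le L\sqrt{2\nu(Y)n}.
\]
Keeping only the terms with $y_i\in Y$ shows that the left side is at least
$\nu(Y)$ times the sum in the statement. \qed
\end{proof}

\subsection{A Tight Trade-Off Between Depth and Glitch Magnitude}

We now address Prob.~\ref{prob:price}, by making the example of
Sec.~\ref{sec:example} precise.

\begin{theorem}[Price of glitch-freeness]\label{thm:price}
Let $1/\eps\ge14$ be an integer and let $m\ge8/\eps^4$. There is a glitch-free
target $h$ on $[0,1)^m$ such that, for uniform inputs and every $\alpha\in[1,m]$:
\begin{enumerate}
\item[\textup{(a)}] An ensemble of $2m$ stumps has error at most $\eps$.
\item[\textup{(b)}] If an ensemble has error at most $1/2-3\eps$ and
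$L\le\frac{\eps^3}{24}\sqrt{m/\alpha}$, then a random line contains a glitch of
magnitude greater than $\alpha$ with probability at least $\eps^5/5$.
\item[\textup{(c)}] Some ensemble of depth at most $8\sqrt{m/(\alpha\eps)}$ and
size $\exp(O(\sqrt{m/(\alpha\eps)}\log m))$ has error at most $4\eps$ and glitch
magnitudes at most $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $K=4/\eps^4$, $p=K/m\le1/2$, $w=1/\alpha$ and
$I=[\frac{1-p}2,\frac{1+p}2)$. Let $N(x)$ count the features in $I$, and let
$f=\one[N\ge K]$. The variable $N$ is binomial with mean $K$ and variance in
$[K/2,K]$. Its characteristic function has modulus
$(1-4p(1-p)\sin^2(\xi/2))^{m/2}\le e^{-K\xi^2/\pi^2}$ for $|\xi|\le\pi$. Fourier
inversion gives
\begin{equation}\label{eq:atom}
\Pr[N=j]\le K^{-1/2}=\eps^2/2\qquad\text{for all }j .
\end{equation}
An integer mean of a binomial distribution is also its median~\cite{kb}, so
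\begin{equation}\label{eq:median}
1/2\le\Pr[f=1]\le1/2+\eps^2/2 .
\end{equation}

\smallskip\noindent\textbf{The target, and part (a).}
The score $F=N-K$ is a sum of $2m$ stumps. Along each feature it falls only at
the right end of $I$, by one. Apply Thm.~\ref{thm:dither} with $v=1$ and
$\gamma=1/\eps$. By \eqref{eq:atom}, $\Pr[|F|<\gamma]\le\eps$. So some shift $u$
gives $\Pr[g_u\ne f]\le\eps/2+\eps/2$. Let $h=g_u$.

\smallskip\noindent\textbf{Part (b).}
Since $L\ge8$, the assumption gives $wm\ge192^2/\eps^6\ge2K$, that is, $p\le w/2$.
Call a line \emph{bad} if $g$ has a glitch of width less than $w$ on it. Let
$\rho$ be the probability that a random line is bad. Let $\rho_j$ be this
probability given that exactly $j$ of the $m-1$ fixed coordinates lie in $I$.
Thus $\rho=\sum_j\Pr[N'=j]\rho_j$, where $N'\sim\mathrm{Bin}(m-1,p)$. Put
$A_j=\E[g\mid N=j]$.

[One step:] We claim that for $0\le j<m$,
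\begin{equation}\label{eq:step}
|A_{j+1}-A_j|\le\frac{4L}{\sqrt{w(m-j)}}+\rho_j .
\end{equation}
Let $\nu$ be uniform on $[0,1)\setminus I$, and let
$Y=\{t:p/2<|t-1/2|<w/2\}$. Then $\nu(Y)\ge w-p\ge w/2$. Draw $x$ conditioned on
$N=j$, and draw $i$ uniformly from the set $S$ of its $m-j$ features outside $I$.
Independently, draw $z$ uniformly from $I$ and $t$ uniformly from $Y$. The point
$x^{i\gets z}$ is uniform conditioned on $N=j+1$. So the left side of
\eqref{eq:step} is at most $\Pr[g(x^{i\gets z})\ne g(x)]$.

If $g(x^{i\gets z})\ne g(x)$, then at least one of three events occurs:
$g(x^{i\gets t})\ne g(x)$, or $g(x^{i\gets1-t})\ne g(x)$, or the coordinates
$t,z,1-t$ form a glitch of width less than $w$. Given $S$, the coordinates in $S$
are independent with law $\nu$, and both $t$ and $1-t$ are uniform on $Y$. By
Lemma~\ref{lem:sens}(b), each of the first two events has probability at most
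$2L/\sqrt{w(m-j)}$. The third has probability at most $\rho_j$, because the line
is a random line conditioned on having $j$ fixed coordinates in $I$. This proves
\eqref{eq:step}.

[Summing the steps:] Let $\omega_j=\Pr[\min(N,K)\le j<\max(N,K)]$, so that
\[
\E|A_N-A_K|\le\sum_j\omega_j|A_{j+1}-A_j| .
\]
The sum of $(m-j)^{-1/2}$ over $\min(N,K)\le j<\max(N,K)$ is at most
$2|N-K|/\sqrt{m-K}$. For $N<K$ this holds term by term. For $N>K$ the sum is at
most $2(\sqrt{m-K}-\sqrt{m-N})$, which gives the same bound. Using
$\E|N-K|\le\sqrt K$ and $m-K\ge m/2$,
\[
\sum_j\omega_j\frac{4L}{\sqrt{w(m-j)}}\le12L\sqrt{\frac K{wm}}
=\frac{24L}{\eps^2\sqrt{m/\alpha}}\le\eps .
\]
Next, writing $N-K=\sum_i(\one[x_i\in I]-p)$ gives
\[
\E\big[(K-N)\one[N\le j]\big]=\E\big[(N-K)\one[N>j]\big]=K(1-p)\Pr[N'=j].
\]
For $j<K$ the first expression is at least $\Pr[N\le j]=\omega_j$. For $j\ge K$
the second is at least $\Pr[N>j]=\omega_j$. Hence
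$\sum_j\omega_j\rho_j\le K\rho$, and $\E|A_N-A_K|\le\eps+K\rho$.

[Conclusion:] By \eqref{eq:median} and $0\le A_K\le1$,
\begin{align*}
\Pr[g=f]&=\Pr[f=0]+\E[A_N(2f-1)]\\
&\le\Pr[f=0]+(2\Pr[f=1]-1)+\E|A_N-A_K|\\
&\le1/2+\eps^2/2+\eps+K\rho .
\end{align*}
On the other hand, $\Pr[g=f]\ge\Pr[g=h]-\eps\ge1/2+2\eps$. Therefore
$K\rho\ge\eps-\eps^2/2\ge4\eps/5$, that is, $\rho\ge\eps^5/5$.

\smallskip\noindent\textbf{Part (c).}
We interpolate a sawtooth on the likely values of a count. Let $\beta=(1+p)/2$,
let $H=[\beta,\beta+w)\cap[0,1)$, and let $Z(x)$ count the features in $H$. Since
$\Var Z\le mw$, Chebyshev's inequality gives a set $W$ of $D$ consecutive
integers with $\Pr[Z\notin W]\le\eps$, where $D$ is even and
$D\le2\sqrt{mw/\eps}+2\le4\sqrt{mw/\eps}$.

Put $\ell=1/\eps$, and choose an integer $c$ with
$\Pr[Z+c\equiv-1\pmod\ell]\le\eps$. Define $T_0(j)=K$ if $j+c\equiv-1\pmod\ell$,
and $T_0(j)=(j+c)\bmod\ell$ otherwise. Interpolate $T_0$ on $W$ and add a large
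multiple of $\prod_{j'\in W}(j-j')$, which is positive at integers outside $W$.
This gives a polynomial $T$ of degree $D$ that equals $T_0$ on $W$ and is at
least $K$ at all other integers of $[0,m]$. Since $K\ge\ell$,
\begin{equation}\label{eq:saw}
T(j)\ge K\quad\text{or}\quad T(j+1)\ge T(j)+1\qquad\text{for each }0\le j<m .
\end{equation}

[Size:] Use the score $N-K+T(Z)$. The term $T(Z)$ is a combination of at most
$(m+1)^D$ products of at most $D$ indicators $\one[x_i\in H]$. Each product is a
tree with depth at most $2D$ and at most $2D+1$ leaves. This gives the stated
depth and size.

[Error:] The prediction differs from $f$ only if $Z\notin W$, or
$Z+c\equiv-1\pmod\ell$, or $K-\ell<N<K$. By \eqref{eq:atom}, these events have
total probability at most $5\eps/2$. So the error on $h$ is at most $4\eps$.

[Glitches:] On a line, the score is constant on each of the four pieces
$[0,1-\beta)$, $I$, $H$ and $[\beta+w,1)$, the last of which may be empty. Let
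$N_0$ and $Z_0$ be the counts among the fixed coordinates, and put
$\sigma=N_0-K+T(Z_0)$. The scores on the first three pieces are
\[
\sigma,\qquad\sigma+1,\qquad\sigma+T(Z_0+1)-T(Z_0).
\]
By \eqref{eq:saw}, either the first two are nonnegative or the three are
nondecreasing. So these pieces contain no glitch. The points of a glitch lie in
three different pieces, so any glitch ends in the fourth piece and starts before
$\beta$. Its width exceeds $w$. \qed
\end{proof}

Since $4\eps\le1/2-3\eps$, the ensembles of part (c) meet the accuracy
requirement of part (b). Taking $\eps=1/300$ gives the following.

\begin{corollary}
For all large $m$ there is a glitch-free target that $2m$ stumps predict with
accuracy above $99\%$ on uniform inputs, and for which the following holds. Among
ensembles with accuracy at least $51\%$ and glitch magnitudes at most
$\alpha\in[1,m]$, the least depth is $\Theta(\sqrt{m/\alpha})$. The least size
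lies between $\exp(\Omega(\sqrt{m/\alpha}))$ and
$\exp(O(\sqrt{m/\alpha}\log m))$.
\end{corollary}

The lower bounds concern all ensembles. They therefore hold for every training
algorithm, including one that is given the target itself.

\subsection{Ensembles Without Narrow Glitches Are Nearly Binned}

We turn to Prob.~\ref{prob:structure}. Given $m$, $L$ and $\eps\in(0,1)$, set
\[
k=\Big\lceil\frac{16L^2}{\eps^2}\Big\rceil,\quad
Q=4L^2(1+\ln m),\quad
J=\Big\lceil\log_2\frac{6km}\eps\Big\rceil,\quad
b=\Big\lceil\frac{6kJQ}\eps\Big\rceil .
\]
For each $\tau\in\{2^{-2},\dots,2^{-J-1}\}$, divide $[\tau,2\tau)$ and
$[1-2\tau,1-\tau)$ into $b$ equal bins each. Add the two remaining end bins, each
of length $2^{-J-1}$. Let $\Gamma$ be the grid that uses these bins for every
feature. It has
\[
q=2Jb+2=O\big(L^4\eps^{-3}\log^3(Lm/\eps)\big)
\]
bins per feature. For a positive integer $\alpha$, let $\Gamma_\alpha$ divide
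$[0,1)$ into $\alpha$ equal intervals and place a scaled copy of these $q$ bins
in each.

A \emph{restriction} of a classifier $h$ fixes some features to constants and
leaves the others free and uniform. For a restriction, a free feature $i$ and
$\tau\in(0,1/2)$, define
\[
\varphi_i(t)=\E\,h(x^{i\gets t}),\qquad
\pi_i(\tau)=\Pr[h(x^{i\gets\tau})\ne h(x^{i\gets1-\tau})].
\]

\begin{lemma}\label{lem:pivot}
Let $h$ be either a monotone classifier or the glitch-free classifier of an
ensemble with parameter $L$. For every restriction and every $\tau\in(0,1/2)$,
\[
\sum_{i\textup{ free}}\tau\,\pi_i(\tau)^2\le Q .
\]
\end{lemma}

\begin{proof}
Let $h$ be monotone. Then $\varphi_i(1-t)-\varphi_i(t)\ge\pi_i(\tau)$ for
$0<t\le\tau$. Pairing $t$ with $1-t$ gives
$\Var\varphi_i\ge\tau\pi_i(\tau)^2/2$. By Bessel's inequality,
$\sum_i\Var\varphi_i$ is at most the variance of the restricted $h$, and hence at
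most $1/4$. So the sum is at most $1/2\le Q$.

Let $h$ be a glitch-free ensemble classifier, and put $Y=[0,\tau]\cup[1-\tau,1)$.
If the labels at $\tau$ and $1-\tau$ on a line differ, then $h$ is constant on
each of the two parts of $Y$, with different values. In that case a uniform
$t\in Y$ gives $h(x^{i\gets t})\ne h(x)$ with probability $1/2$. So
Lemma~\ref{lem:sens}(b) yields
$\sum_{i\in S}\pi_i(\tau)\le2L\sqrt{|S|/\tau}$ for every set $S$ of free
features. The $j$-th largest of the $\pi_i(\tau)$ is therefore at most
$2L/\sqrt{\tau j}$. Summing squares gives $4L^2\sum_{j\le m}1/j\le Q$. \qed
\end{proof}

\begin{lemma}\label{lem:fine}
For $h$ as in Lemma~\ref{lem:pivot} and the grid $\Gamma$,
\[
\Pr[h(x)\ne h(\tilde x)]\le2\NS_k(h)+\eps/2 .
\]
\end{lemma}

\begin{proof}
Let $B$ be the orthogonal projection of $L^2[0,1)$ that averages over each bin.

[One feature at a time:] Fix a restriction. Since $h$ is monotone on every line,
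the total variation of $\varphi_i$ on $[\tau,1-\tau]$ is at most $\pi_i(\tau)$. A
bin of length $\lambda$ on which $\varphi_i$ has oscillation $o$ contributes at
most $\lambda o^2/4$ to $\|\varphi_i-B\varphi_i\|^2$. The $2b$ bins belonging to
$\tau$ lie in $[\tau,1-\tau]$ and have length $\tau/b$. Together they contribute
at most $\tau\pi_i(\tau)^2/(4b)$. The two end bins contribute at most
$2^{-J}/4$. By Lemma~\ref{lem:pivot},
\begin{equation}\label{eq:level1}
\sum_{i\text{ free}}\|\varphi_i-B\varphi_i\|^2
\le\frac{JQ}{4b}+\frac{m2^{-J}}4\le\frac\eps{12k}.
\end{equation}

[Decomposition:] Split $L^2[0,1)$ orthogonally into the constants, the
\emph{coarse} functions (constant on bins, with mean zero), and the \emph{fine}
functions (with mean zero on every bin). Taking tensor products gives an
orthogonal expansion $h=\sum h_{U,V}$ over disjoint sets of features $U,V$. The
term $h_{U,V}$ is coarse in the features of $U$, fine in those of $V$, and
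constant in the rest. Call $n(U,V)=|U|+|V|$ its \emph{order}. Since $h$ takes
values in $\{0,1\}$,
\begin{align*}
\Pr[h(x)\ne h(\tilde x)]&=2\sum_{V\ne\emptyset}\|h_{U,V}\|^2,\\
\NS_k(h)&=2\sum_{U,V}\big(1-(1-1/k)^{n(U,V)}\big)\|h_{U,V}\|^2 .
\end{align*}
As $2(1-1/e)\ge1$, the terms of order above $k$ have total squared norm at most
$\NS_k(h)$.

[Low orders:] Let a random set $S$ contain each feature independently with
probability $1/k$. Leave $S$ free, and fix the other features uniformly at
random. For $i\in S$, view $\varphi_i-B\varphi_i$ as a function of $x_i$ and the
fixed features. It equals the sum of those $h_{U,V}$ with $i\in V$ and
$(U\cup V)\cap S=\{i\}$. Taking expectations in \eqref{eq:level1} therefore gives
\[
\sum_{U,V}\frac{|V|}k\Big(1-\frac1k\Big)^{n(U,V)-1}\|h_{U,V}\|^2\le\frac\eps{12k}.
\]
If $V\ne\emptyset$ and the order is at most $k$, the coefficient is at least
$1/(ek)$. These terms thus have total squared norm at most $e\eps/12\le\eps/4$.
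Adding the high orders and doubling proves the lemma. \qed
\end{proof}

\begin{theorem}[Structure]\label{thm:structure}
Let $\alpha$ be a positive integer, let $\eps\in(0,1)$, and let $g$ be an
ensemble classifier with $\magn(g)\le\alpha$. Let $\mu$ be the uniform
distribution, or any distribution whose density is constant on each of the
$\alpha^m$ cubes of side $1/\alpha$ that tile $[0,1)^m$. Then the thresholds of
the ensemble can be moved onto $\Gamma_\alpha$ so that the prediction changes
with $\mu$-probability at most $\eps$. This grid depends only on $m$, $L$, $\eps$
and $\alpha$, and has $\alpha q=\alpha\cdot\mathrm{poly}(\log(sm),1/\eps)$ bins
per feature.
\end{theorem}

\begin{proof}
A glitch inside one half-open cube would have magnitude greater than $\alpha$.
So, after rescaling a cube to $[0,1)^m$, the classifier $g$ is glitch-free and is
computed by an ensemble of the same size and depth. The conditional distribution
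on the cube is uniform. Lemma~\ref{lem:sens}(a) gives $\NS_k\le\eps/4$ there, and
Lemma~\ref{lem:fine} gives $\Pr[g(x)\ne g(\tilde x)]\le\eps$. Averaging over the
cubes, $\Pr[g(x)\ne g(\rd(x))]\le\eps$ for $x\sim\mu$ and a random rounding to
$\Gamma_\alpha$. Fix a rounding that attains this bound. \qed
\end{proof}

Compare this with Prop.~\ref{prop:round}. Using $\alpha$ equal bins guarantees
magnitudes at most $\alpha$. Conversely, a polynomial-size ensemble with
magnitudes at most $\alpha$ gains almost nothing from resolution beyond
$\alpha\cdot\mathrm{polylog}(m)$ bins that are fixed in advance.

\subsection{A Construction for Monotone Targets}

We answer Prob.~\ref{prob:build} for monotone targets. The ensemble itself need
not be monotone, and its score may have arbitrarily large falls.

\begin{theorem}\label{thm:monotone}
There is a randomized construction that takes an ensemble of size $s$ and a
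number $\eps\in(0,1/2]$, and always returns a glitch-free classifier. This
classifier can be evaluated at any input with
$\exp(\mathrm{poly}(\log(sm),1/\eps))$ arithmetic operations. If the ensemble has
error $\delta$ on a monotone target $h$ under uniform inputs, then the returned
classifier has expected error at most $9\delta+2\eps$ on $h$.
\end{theorem}

\begin{proof}
We round, discard local conflicts, build a score with small falls, and dither.

[Rounding:] Let $\rd$ be a random rounding to $\Gamma$, and put
$\hat g=g\circ\rd$ and $\hat h=h\circ\rd$. By Lemma~\ref{lem:sens}(a),
$\NS_k(h)\le\NS_k(g)+2\delta\le\eps/4+2\delta$. Lemma~\ref{lem:fine} then gives,
with probability over both $x$ and $\rd$,
\begin{equation}\label{eq:hats}
\Pr[\hat h\ne h]\le4\delta+\eps,\qquad\text{while}\qquad\Pr[\hat g\ne\hat h]=\delta .
\end{equation}
Identify the boxes of $\Gamma$ with $\{1,\dots,q\}^m$, and let $\mu$ denote
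volume.

[Conflicts:] Let $R=\lceil q/\eps\rceil$. Join boxes $y$ and $z$ by an edge if
$y\le z$ coordinatewise, $\|z-y\|_1<R$, $\hat g(y)=1$ and $\hat g(z)=0$. This
graph has maximum degree at most $\Delta=(m+1)^R$. Since $\hat h$ is monotone,
the set $C^*=\{\hat g\ne\hat h\}$ is a vertex cover.

We compute a cover $C$ without knowing $h$. Give each edge $yz$ the weight
$\min\{\mu(y),\mu(z)\}/\Delta$. The \emph{load} of a box is the total weight of
its edges. Start with $C=\emptyset$ and repeat the following
$\lceil\log_2\Delta\rceil+1$ times: add to $C$ every box whose load exceeds half
its volume, and then double the weight of every edge with no endpoint in $C$.

By induction, no load ever exceeds the volume of its box. An edge that is still
uncovered when the last round starts weighs at least the volume of its smaller
endpoint, so that round covers it. Hence $C$ is a vertex cover. If $\Sigma$ is
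the final total edge weight, then $\mu(C)\le4\Sigma$, because the loads sum to
$2\Sigma$. Also $\Sigma\le\mu(C^*)$, because $C^*$ meets every edge. By
\eqref{eq:hats}, $\E\mu(C)\le4\delta$.

[A score with small falls:] Define
\[
F(z)=\frac R2-\min\big(\{R\}\cup\{\|z-y\|_1: y\le z,\ y\notin C,\ \hat g(y)=1\}\big).
\]
Raising one coordinate of $z$ by one lowers $F$ by at most one. Let $z\notin C$.
If $\hat g(z)=1$, then $F(z)=R/2$. If $\hat g(z)=0$, then $F(z)=-R/2$, since $C$
covers every edge.

[Dithering:] Apply Thm.~\ref{thm:dither} to $F$ with all $a_{i,\eta}=1$, $v=q$,
$\gamma=R/2\ge v$ and a uniform shift $u$. The result $g_u$ is glitch-free.
At each point outside $C$ it differs from $\hat g$ with probability at most
$q/R\le\eps$. So $\Pr[g_u\ne\hat g]\le4\delta+\eps$, and \eqref{eq:hats} gives
expected error at most $9\delta+2\eps$.

[Running time:] Membership in $C$ depends only on the values of $\hat g$ within
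graph distance $O(\log\Delta)$. One value of $F$ needs at most $\Delta$
membership tests. An evaluation therefore takes
$\Delta^{O(\log\Delta)}=\exp(O(R^2\log^2m))$ operations and calls to the
ensemble, and $R=\mathrm{poly}(\log(sm),1/\eps)$. \qed
\end{proof}

Taking $\eps=1/\log_2(2sm)$ gives quasi-polynomial time and expected error
$9\delta+o(1)$.

\section{Discussion}

We identified a cause of glitches that is unrelated to missing data. A small
ensemble cannot both use fine distinctions in many features and be free of narrow
glitches, even when the target does both. On evenly spread data, rounding is
close to the only remedy available within small ensembles. Outside them,
dithering can be exponentially cheaper: the target of Thm.~\ref{thm:price} is
itself a dithered sum of $2m$ stumps.

The results have limits. They are asymptotic, and the constants in the lower
bound and in the grid are far too large for current benchmarks. They do not
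decide the empirical conjecture of~\cite{glitch} about where most glitches in
trained models come from. They also concern predicted labels. A score without
glitches gives a glitch-free classifier, so the $\exp(\Omega(\sqrt m))$ bound
applies to such scores too. Our constructions, however, do not control
oscillations of the score that leave the label unchanged.

Several questions remain. First, we have not optimized the power of $L$ in the
number of bins. Second, we do not know whether Thm.~\ref{thm:monotone} extends
from monotone targets to all glitch-free targets. Finally, our upper bound is for
one target. It is open whether $\exp(\tilde O(\sqrt m))$ leaves always suffice to
fit, without glitches, a glitch-free target that a polynomial-size ensemble fits.

\end{document}
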